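\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Short proofs of controllability for the Kawahara equation]{Short proofs of the controllability of the linear Kawahara equation by flat outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear Kawahara equation on $(-1,0)$, with Dirichlet and Neumann controls at $-1$ and three homogeneous conditions at $0$. Capistrano-Filho and da Silva proved that every $L^2$ state can be driven to zero by controls of Gevrey order $s\in[5/2,5)$. They also proved that a state is reachable if it satisfies the compatibility conditions at $0$ and is holomorphic in a disk centered at $0$ of radius $R>6.16\ldots$. We give short, self-contained proofs of both theorems, in the wider ranges $s\in[5/4,5)$ and $R>1$. The proofs rest on a recurrence for Taylor coefficients, one energy inequality, and an explicit integral that solves the equation backward from the target.
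\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and literature review}
The Kawahara equation \cite{Kawahara} is a fifth-order version of the Korteweg--de Vries (KdV) equation. It describes, for example, long water waves when the surface tension is close to its critical value. We study the linear system
\begin{equation}\label{system}
\begin{cases}
u_t+u_x+u_{xxx}-u_{xxxxx}=0,&(x,t)\in(-1,0)\times(0,T),\\
u(0,t)=u_x(0,t)=u_{xx}(0,t)=0,&t\in(0,T),\\
u(-1,t)=h_1(t),\quad u_x(-1,t)=h_2(t),&t\in(0,T),\\
u(x,0)=u_0(x),&x\in(-1,0),
\end{cases}
\end{equation}
with real-valued data, and two questions about the controls $h_1,h_2$.

\medskip
\noindent\textbf{Problem $\mathcal A$: Null controllability.} \emph{Can each $u_0\in L^2(-1,0)$ be brought to rest at time $T$, and how regular can the controls be?}

\medskip
\noindent\textbf{Problem $\mathcal B$: Reachable functions.} \emph{Which states can be produced at time $T$ when the system starts from rest?}

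\medskip
Glass and Guerrero \cite{GG} proved the null controllability of fifth-order KdV equations by a Carleman estimate. The flatness approach gives explicit and much smoother controls. Martin, Rosier and Rouchon used it to treat both problems for the heat equation \cite{MRR1,MRR2} and, with Rivas, for the linear KdV equation \cite{MRRR}. Capistrano-Filho and da Silva \cite{CS} carried the method of \cite{MRRR} over to \eqref{system}. Our purpose is to give simpler proofs of their two main theorems.

Laurent, Rivas and Rosier \cite{LRR} later proved local exact controllability between compatible analytic states for a large class of nonlinear equations. When applied to \eqref{system}, their theorem requires holomorphy in a disk of radius greater than $20e^{1/(5e)}$.

\subsection{Flatness approach and main results}
Set
\[
P=\partial_x+\partial_x^3-\partial_x^5,\qquad p(\xi)=\xi^5-\xi^3-\xi,
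\]
so that the equation reads $u_t=-Pu=p(\partial_x)u$. A \emph{trajectory} on a time interval $J$ is a function $u\in C^\infty([-1,0]\times J)$ that satisfies this equation and the three conditions at $x=0$. Nothing is imposed at $x=-1$, where the traces of $u$ and $u_x$ will serve as controls. The \emph{flat outputs} of $u$ are $\partial_x^3u(0,\cdot)$ and $\partial_x^4u(0,\cdot)$.

\begin{definition}[Gevrey spaces]
Let $J$ be a compact interval. A smooth function $h$ belongs to $G^s(J)$ if there is a $C$ such that $|h^{(m)}|\le C^{m+1}m!^s$ on $J$ for all $m\geq0$. A smooth function $u$ belongs to $G^{s_1,s_2}([-1,0]\times J)$ if there is a $C$ such that
\[
|\partial_x^n\partial_t^mu|\le C^{n+m+1}\,n!^{s_1}m!^{s_2}\quad\text{on }[-1,0]\times J,\qquad n,m\ge0.
\]
\end{definition}

All the solutions of \eqref{system} that we construct lie in $C([0,T];L^2(-1,0))$ and are smooth on $[-1,0]\times(0,T]$. Solutions are unique in this class (see Section \ref{sec:smoothing}). The first theorem answers Problem $\mathcal A$.

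\begin{theorem}[Null controllability]\label{thm:null}
Let $T>0$, $s\in[\frac54,5)$ and $u_0\in L^2(-1,0)$. There are $h_1,h_2\in G^s([0,T])$ for which the solution of \eqref{system} satisfies $u(\cdot,T)=0$ and
\[
u\in C([0,T];L^2(-1,0))\cap G^{\frac s5,s}([-1,0]\times[\varepsilon,T])\qquad\text{for every }\varepsilon\in(0,T).
\]
\end{theorem}

For $R>1$, let $\mathcal R_R$ be the set of functions $u_1$ on $[-1,0]$ that extend holomorphically to the disk $\{|\zeta|<R\}$ and satisfy the compatibility conditions
\begin{equation}\label{compat}
(\partial_x^jP^mu_1)(0)=0,\qquad j=0,1,2,\quad m\ge0.
\end{equation}
The second theorem gives a partial answer to Problem $\mathcal B$.

\begin{theorem}[Reachable states]\label{thm:reach}
Let $T>0$, $R>1$ and $u_1\in\mathcal R_R$. There are $h_1,h_2\in G^5([0,T])$ for which the solution of \eqref{system} with $u_0=0$ belongs to $G^{1,5}([-1,0]\times[0,T])$ and satisfies $u(\cdot,T)=u_1$.
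\end{theorem}

These statements contain Theorems 1.1 and 1.2 of \cite{CS} (we refer to the arXiv version), where it is assumed that $s\in[\frac52,5)$ and $R>4\cdot6^{1/5}e^{1/(5e)}\approx6.16$, respectively.

\subsection{Further comments and outline}
Both theorems come from one fact: a trajectory in $G^{s/5,s}$, with $1<s<5$, can be switched off in any interval of time (Proposition \ref{prop:cut}). For Theorem \ref{thm:null} we apply this fact to the uncontrolled solution starting from $u_0$. For Theorem \ref{thm:reach} we apply it to an explicit trajectory ending at $u_1$.

\begin{remark}
We indicate what is simplified and what is borrowed.
\begin{itemize}
\item[i.] \emph{Flatness.} Multiplying the Cauchy data by a Gevrey cutoff and solving in the $x$ direction is an established strategy \cite{GL,MRRR,CS}. Power series in $x$ are classical for the heat equation \cite{LMR,MRR1}. We keep the power series despite the lower-order terms, and bound all mixed derivatives by one induction. This replaces the generating functions of \cite{CS}, the comparison of $W^{5n,p}$ norms with powers of $P$, and Holmgren's theorem.

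\item[ii.] \emph{Smoothing.} We use the familiar Kato-type multiplier identity (see \cite{ACD}) and turn it into a differential inequality in the manner of Nash \cite{Nash}. No interpolation space with boundary conditions has to be identified. The passage from one time derivative to all of them is standard and also appears in \cite{MRRR,CS}. For KdV, Gevrey regularity of the semigroup has been obtained from resolvent bounds in \cite{CCST,Liu}; the second paper also works with an affine weight.

\item[iii.] \emph{Reachability.} Here the method differs most from \cite{MRRR,CS}. Those papers need flatness at the limiting Gevrey order and the quantitative Borel theorem of \cite{MRR2}, and they must follow the Gevrey constants through the cutoff. We need none of this, because our backward trajectory is analytic in time before $T$. It is built from Cauchy's formula and the classical representation of the Cauchy kernel as a Laplace integral. Dard\'e and Ervedoza \cite{DE} used Cauchy's formula to study the reachable states of the heat equation.

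\item[iv.] \emph{Prerequisites.} No result of \cite{CS} is used. Beyond elementary real and complex analysis, we rely on basic semigroup theory, Sobolev inequalities on an interval, and the existence of Gevrey cutoff functions.
\end{itemize}
\end{remark}

Section \ref{sec:null} contains the flatness and smoothing properties and the proof of Theorem \ref{thm:null}. Section \ref{sec:reach} contains the backward trajectory and the proof of Theorem \ref{thm:reach}.

\section{Controllability result}\label{sec:null}

We abbreviate $\G^s(J)=G^{\frac s5,s}([-1,0]\times J)$. These spaces increase with $s$. By the multinomial theorem,
\begin{equation}\label{multi}
n!\,m!^5\le(n+5m)!\le6^{n+5m}\,n!\,m!^5.
\end{equation}
Hence a smooth function $u$ belongs to $\G^s(J)$ if and only if, for some $C$ and all $n,m\ge0$,
\begin{equation}\label{single}
|\partial_x^n\partial_t^mu|\le C^{N+1}N!^{s/5},\qquad N:=n+5m.
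\end{equation}
The letter $N$ has this meaning throughout. Constants $C$ may change from line to line, but never depend on $n$, $m$, $x$, $t$, or the frequency $\xi$ of Section \ref{sec:reach}.

\subsection{Flatness property}
If $u$ is a trajectory and $x$ is fixed, the functions $a_n=\partial_x^nu(x,\cdot)$ satisfy
\begin{equation}\label{rec}
a_{n+5}=a_n'+a_{n+1}+a_{n+3},\qquad n\ge0.
\end{equation}
Bounds on the first five terms of such a sequence pass to all the others.

\begin{lemma}\label{lem:rec}
Let $s,M>0$ and $K\ge1$, and let $a_n\in C^\infty(J)$ satisfy \eqref{rec}. If $|a_n^{(m)}|\le MK^mm!^s$ on $J$ for $0\le n\le4$ and all $m\geq0$, then
\[
|a_n^{(m)}|\le M\,2^nK^NN!^{s/5}\quad\text{on }J,\qquad n,m\ge0.
\]
\end{lemma}

\begin{proof}
The sequence $W_k=K^kk!^{s/5}$ is nondecreasing. We use induction on $n$, for all $m$ at once. For $n\le4$ the claim follows from \eqref{multi}. If it holds up to $n+4$, then \eqref{rec} gives
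\[
|a_{n+5}^{(m)}|\le M2^n\,(W_{N+5}+2W_{N+1}+8W_{N+3})\le M2^{n+5}W_{N+5}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cut}
Let $1<s<5$ and $t_1<t_2$. Let $v$ be a trajectory on an interval $J\supset[t_1,t_2]$, with $v\in\G^s([t_1,t_2])$. Then there is a trajectory $w$ on $J$ such that
\[
w=v\ \text{ for }t\le t_1,\qquad w\in\G^s([t_1,t_2]),\qquad w=0\ \text{ for }t\ge t_2.
\]
\end{proposition}

\begin{proof}
Since $s>1$, there is a $\chi\in G^s([t_1,t_2])$ equal to $1$ near $t_1$ and to $0$ near $t_2$ (integrate a Gevrey bump function; see \cite[Theorem 1.3.5]{Hor}). On $[t_1,t_2]$, set $a_n=\chi\,\partial_x^nv(0,\cdot)$ for $0\le n\le4$. Thus $a_0=a_1=a_2=0$, and $a_3,a_4\in G^s([t_1,t_2])$ by the Leibniz rule. Define $a_5,a_6,\dots$ by \eqref{rec}, and put
\[
w(x,t)=\sum_{k\ge0}a_k(t)\frac{x^k}{k!}.
\]
Apply $\partial_x^n\partial_t^m$ term by term. By Lemma \ref{lem:rec} and $(N+k)!\le2^{N+k}N!\,k!$, the resulting series is dominated, for $|x|\le1$, by
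\[
\sum_{k\ge0}\frac{C^{N+k+1}(N+k)!^{s/5}}{k!}\le(2C)^{N+1}N!^{s/5}\sum_{k\ge0}\frac{(2C)^k}{k!^{1-s/5}}.
\]
The last sum is finite because $s<5$. So $w\in\G^s([t_1,t_2])$. It solves the equation by \eqref{rec}, and it satisfies the conditions at $x=0$ because $a_0=a_1=a_2=0$.

On an interval around $t_2$ where $\chi=0$, all the $a_n$ vanish, so $w=0$. On an interval around $t_1$ where $\chi=1$, the recurrence gives $a_n=\partial_x^nv(0,\cdot)$ for every $n$. There $w(\cdot,t)$ is the Taylor series of $v(\cdot,t)$. The Taylor remainder of order $n$ is at most $C^{n+1}n!^{s/5-1}$ on $[-1,0]$ and tends to zero, so $w=v$. We finish by extending $w$ by $v$ for $t<t_1$ and by $0$ for $t>t_2$.
\end{proof}

\subsection{Estimates in Sobolev norms}
Write $\|\cdot\|$ for the norm of $L^2=L^2(-1,0)$, and $H^k=H^k(-1,0)$. We use the standard inequality \cite[Theorem 5.2]{AF}
\begin{equation}\label{interp}
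\|f\|_{H^j}\le C\|f\|^{1-j/k}\|f\|_{H^k}^{j/k},\qquad f\in H^k,\quad 0<j<k\le7,
\end{equation}
which requires no boundary condition. Together with Young's inequality, it lets us absorb the lower-order terms of $P$ and of $\partial_x^2P$. Thus, for $f\in H^5$ and $f\in H^7$ respectively,
\begin{equation}\label{graph}
\|f\|_{H^5}\le C\big(\|f\|+\|Pf\|\big),\qquad\|f\|_{H^7}\le C\big(\|f\|+\|(Pf)''\|\big).
\end{equation}
The second bound and \eqref{interp} with $(j,k)=(5,7)$ give
\begin{equation}\label{nash}
\|Pf\|^{14/5}\le C\big(1+\|(Pf)''\|^2\big),\qquad f\in H^7,\quad\|f\|\le1.
\end{equation}

Let $A=-P$, acting in the real space $L^2$ with domain
\[
D(A)=\{f\in H^5:\ f(-1)=f'(-1)=f(0)=f'(0)=f''(0)=0\}.
\]

\begin{lemma}\label{lem:mult}
Every $f\in D(A)$ satisfies
\[
\int_{-1}^0f\,Af\,dx\le0\qquad\text{and}\qquad2\int_{-1}^0(x+2)f\,Af\,dx\le-5\|f''\|^2.
\]
\end{lemma}

\begin{proof}
For an affine function $q$, integration by parts gives
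\begin{align*}
2\int qff^{(5)}&=2\int(qf''+2q'f')f'''=-q(-1)f''(-1)^2-5q'\|f''\|^2,\\
-2\int qf(f'''+f')&=2\int(qf'+q'f)f''+q'\|f\|^2=-q'\big(3\|f'\|^2-\|f\|^2\big).
\end{align*}
Add the two lines and take first $q=1$, then $q=x+2$. In the second case use $\|f\|\le\|f'\|$, which holds because $f(0)=0$.
\end{proof}

\subsection{Smoothing property}\label{sec:smoothing}
By Lemma \ref{lem:mult}, $A$ is dissipative. This proves the uniqueness stated in the introduction: the difference of two solutions lies in $D(A)$ for $t>0$, so its $L^2$ norm cannot increase.

Dissipativity also shows that a solution of $f+Pf=0$ is determined by the five boundary values that appear in $D(A)$. These solutions form a space of dimension five, so the five values can be prescribed freely. Given $g\in L^2$, we can therefore correct any $H^5$ solution of $f+Pf=g$ so that it lies in $D(A)$. Thus $I-A$ is onto. By the Lumer--Phillips theorem \cite[Section 1.4]{Pazy}, $A$ generates a contraction semigroup $S(t)$ on $L^2$.

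\begin{lemma}\label{lem:smooth}
For $0<t\le T$, the operator $S(t)$ maps $L^2$ into $D(A)$, and
\[
\|AS(t)u_0\|\le Ct^{-5/4}\|u_0\|,
\]
where $C$ depends only on $T$.
\end{lemma}

\begin{proof}
Since $A$ is closed and $D(A^2)$ is dense, it suffices to prove the bound for $u_0\in D(A^2)$ with $\|u_0\|=1$. Let $v(t)=S(t)u_0$. Then $\|v(t)\|\le1$ and $v(t)\in D(A^2)$. In particular $\partial_x^5v=Av+v_x+v_{xxx}\in H^2$, so $v(t)\in H^7$. Set
\[
E(t)=\int_{-1}^0(x+2)\,|Av(t)|^2\,dx.
\]
The function $f=Av=S(\cdot)Au_0$ takes values in $D(A)$, is $C^1$ in $L^2$, and satisfies $f_t=Af$. So Lemma \ref{lem:mult} gives $E'\le-5\|(Av)_{xx}\|^2\le0$. Since $E\le2\|Av\|^2$, inequality \eqref{nash} yields
\[
E^{7/5}\le C_0(1-E')
\]
with an absolute constant $C_0$.

Fix $t\in(0,T]$ and suppose that $E(t)^{7/5}>2C_0$. As $E$ is nonincreasing, the same holds on $[0,t]$. On that interval we then have $-E'\ge E^{7/5}/(2C_0)$, that is, $(E^{-2/5})'\ge1/(5C_0)$. Integration gives $E(t)\le(5C_0/t)^{5/2}$. In all cases, therefore,
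\[
\|Av(t)\|^2\le E(t)\le\max\big\{(2C_0)^{5/7},(5C_0/t)^{5/2}\big\}\le Ct^{-5/2}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:forward}
For every $u_0\in L^2$, the function $v=S(\cdot)u_0$ is a trajectory on $(0,T]$, and $v\in\G^{5/4}([\varepsilon,T])$ for every $\varepsilon\in(0,T)$.
\end{proposition}

\begin{proof}
Since $A$ commutes with the semigroup, Lemma \ref{lem:smooth} shows that $S(t)$ maps $L^2$ into $D(A^m)$ for all $m\ge1$, with $A^mS(t)=(AS(t/m))^m$. Using $m^m\le e^mm!$, we get
\begin{equation}\label{powers}
\|A^mv(t)\|\le C^m(m/t)^{5m/4}\|u_0\|\le\big(C(e/\varepsilon)^{5/4}\big)^m\,m!^{5/4}\|u_0\|,\qquad t\in[\varepsilon,T].
\end{equation}
As $v(t)$ lies in every $D(A^m)$ for $t>0$, the map $t\mapsto v(t)$ is smooth on $(0,T]$ in the graph norm of $A$, and $\partial_t^mv=A^mv$. By \eqref{graph} it is smooth with values in $H^5$. The identity $\partial_x^5v=v_t+v_x+v_{xxx}$ then shows that it is smooth with values in $H^7$, $H^9$, and so on. Hence $v$ is a trajectory on $(0,T]$.

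For $0\le n\le4$ and $t\in[\varepsilon,T]$, the embedding $H^5\subset C^4([-1,0])$, \eqref{graph} and \eqref{powers} give
\[
|\partial_x^n\partial_t^mv(x,t)|\le C\big(\|A^mv(t)\|+\|A^{m+1}v(t)\|\big)\le MK^mm!^{5/4},
\]
with $M$ and $K\geq1$ independent of $x$, $t$ and $m$. Lemma \ref{lem:rec}, applied for each $x$ to $a_n=\partial_x^nv(x,\cdot)$, now gives \eqref{single} with $s=5/4$.
\end{proof}

\subsection{Null controllability}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Let $v=S(\cdot)u_0$. Since $s\ge5/4$, Proposition \ref{prop:forward} gives $v\in\G^s([\varepsilon,T])$ for every $\varepsilon\in(0,T)$. Apply Proposition \ref{prop:cut} with $J=(0,T]$ and $[t_1,t_2]=[T/2,T]$, and call the resulting trajectory $u$.

Then $u(\cdot,T)=0$ and $u=v$ for $t\le T/2$. Thus $u\in\G^s([\varepsilon,T])$ for every $\varepsilon\in(0,T)$, and $u$ extends to an element of $C([0,T];L^2)$ with $u(\cdot,0)=u_0$. The traces $h_1=u(-1,\cdot)$ and $h_2=u_x(-1,\cdot)$ vanish on $(0,T/2]$, because $v(t)\in D(A)$. With the value $0$ at $t=0$, they belong to $G^s([0,T])$, and $u$ solves \eqref{system} with these controls.
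\end{proof}

\section{A class of reachable functions}\label{sec:reach}

Fix $R>1$, $u_1\in\mathcal R_R$ and $r\in(1,R)$. We also write $u_1$ for the holomorphic extension. We shall superpose solutions with time dependence $e^{(t-T)p(\xi)}$, where $\xi$ runs over
\[
\Gamma=\bigcup_{\omega^5=1}\omega\,(0,\infty).
\]
Each of the five rays is oriented away from the origin. Put $\gamma=\cos(\pi/5)$ and $\rho=1+|\xi|$. On $\Gamma$ we have $\xi^5=|\xi|^5$, and therefore
\begin{equation}\label{symbol}
|p(\xi)-\rho^5|\le C\rho^4,\qquad\xi\in\Gamma.
\end{equation}

\subsection{Auxiliary results}
The first lemma provides a density that decays like $e^{-r\gamma|\xi|}$. The second provides spatial profiles that grow at most like $e^{\gamma|\xi|}$. The constant $\gamma$ is the same in both, which is why $r>1$ suffices.

\begin{lemma}\label{lem:moments}
There is a continuous function $\kappa:\Gamma\to\mathbb C$ such that $|\kappa(\xi)|\le Ce^{-r\gamma\rho}$ and, for every polynomial $Q$,
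\begin{equation}\label{moments}
\int_\Gamma Q(\xi)\kappa(\xi)\,d\xi=(Q(\partial_x)u_1)(0).
\end{equation}
\end{lemma}

\begin{proof}
Divide the positively oriented circle $|\zeta|=r$ into the five arcs
\[
L_\omega=\{r\bar\omega e^{i\theta}:\ |\theta|\le\pi/5\},\qquad\omega^5=1,
\]
and set
\[
\kappa(\xi)=\frac1{2\pi i}\int_{L_\omega}e^{-\xi\zeta}u_1(\zeta)\,d\zeta\qquad\text{for }\xi\in\omega\,(0,\infty).
\]
In this integral $\re(\xi\zeta)\ge r\gamma|\xi|$. This gives the bound on $\kappa$ and justifies the use of Fubini's theorem below. For $\zeta\in L_\omega$ we have $\int_{\omega(0,\infty)}\xi^ne^{-\xi\zeta}\,d\xi=n!\,\zeta^{-n-1}$. Summing over $\omega$ and using Cauchy's formula, we obtain
\[
\int_\Gamma\xi^n\kappa(\xi)\,d\xi=\frac{n!}{2\pi i}\int_{|\zeta|=r}\frac{u_1(\zeta)}{\zeta^{n+1}}\,d\zeta=u_1^{(n)}(0).\qedhere
\]
\end{proof}

For $\xi\in\Gamma$, let $\varphi_\xi$ be the solution of the ordinary differential equation
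\begin{equation}\label{ode}
p(\partial_x)\varphi_\xi=p(\xi)\varphi_\xi,\qquad\big(\varphi_\xi^{(j)}(0)\big)_{0\le j\le4}=(0,0,0,\xi^3,\xi^4).
\end{equation}
It depends continuously on $\xi$. It satisfies the three boundary conditions at $0$, and its third and fourth derivatives at $0$ are those of $e^{\xi x}$.

\begin{lemma}\label{lem:profile}
For $\xi\in\Gamma$, $x\in[-1,0]$ and $n\ge0$, we have $|\varphi_\xi^{(n)}(x)|\le C^{n+1}\rho^ne^{\gamma\rho}$.
\end{lemma}

\begin{proof}
Let $Y=(Y_0,\dots,Y_4)$, where $Y_j=\rho^{-j}\varphi_\xi^{(j)}$. Then $|Y(0)|\le\sqrt2$ in the Hermitian norm of $\mathbb C^5$, and
\[
Y_j'=\rho Y_{j+1}\quad(0\le j\le3),\qquad Y_4'=\rho^{-4}p(\xi)Y_0+\rho^{-3}Y_1+\rho^{-1}Y_3.
\]
By \eqref{symbol}, this system has the form $Y'=(\rho\Sigma+B_\xi)Y$. Here $\Sigma Y=(Y_1,Y_2,Y_3,Y_4,Y_0)$, and the matrix $B_\xi$ is independent of $x$ and bounded uniformly in $\xi$.

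The cyclic shift $\Sigma$ is unitary. Its eigenvalues are the fifth roots of unity, whose real parts are at least $\cos(4\pi/5)=-\gamma$. Hence $\re\langle\Sigma Y,Y\rangle\ge-\gamma|Y|^2$, and
\[
(|Y|^2)'\ge-2(\gamma\rho+C)|Y|^2.
\]
Integrating from $x$ to $0$ gives $|Y(x)|\le\sqrt2\,e^{\gamma\rho+C}$ on $[-1,0]$. The lemma follows, since $\varphi_\xi^{(n)}$ is the first component of $Y^{(n)}=(\rho\Sigma+B_\xi)^nY$.
\end{proof}

\begin{proposition}\label{prop:backward}
There is a trajectory $v$ on $[0,T]$ such that
\[
v\in\G^5([0,T]),\qquad v\in\G^1([0,T/2]),\qquad v(\cdot,T)=u_1.
\]
\end{proposition}

\begin{proof}
It is enough to find a complex-valued $v$, since we may then take its real part. Define
\begin{equation}\label{backward}
v(x,t)=\int_\Gamma e^{(t-T)p(\xi)}\varphi_\xi(x)\,\kappa(\xi)\,d\xi,\qquad(x,t)\in[-1,0]\times[0,T].
\end{equation}

\emph{Regularity.} By \eqref{symbol}, $|p(\xi)|\le C\rho^5$ and $\re p(\xi)\ge\frac12\rho^5-C$ on $\Gamma$. Let $\delta=(r-1)\gamma>0$. By Lemmas \ref{lem:moments} and \ref{lem:profile}, the derivative $\partial_x^n\partial_t^m$ of the integrand is bounded by $C^{N+1}\rho^Ne^{-\delta\rho}e^{-(T-t)\rho^5/2}$. We may therefore differentiate under the integral sign, up to and including $t=T$. By \eqref{ode}, $v$ is a trajectory, and
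\[
|\partial_x^n\partial_t^mv(x,t)|\le C^{N+1}\int_1^\infty\rho^Ne^{-\delta\rho}e^{-(T-t)\rho^5/2}\,d\rho.
\]
For all $t\in[0,T]$ the integral is at most $N!\,\delta^{-N-1}$, so $v\in\G^5([0,T])$ by \eqref{single}. Next, the inequality $(T\rho^5)^N\le N!\,e^{T\rho^5}$ gives
\[
\rho^N\le T^{-N/5}N!^{1/5}e^{T\rho^5/5}.
\]
For $t\le T/2$ we have $(T-t)/2\geq T/5$, so the integral is at most $\delta^{-1}T^{-N/5}N!^{1/5}$. Thus $v\in\G^1([0,T/2])$.

\emph{Final value.} Let $Q(\xi)=\xi^jp(\xi)^m$, with $0\le j\le4$ and $m\ge0$. By \eqref{ode} and \eqref{backward},
\[
(Q(\partial_x)v)(0,T)=\int_\Gamma p(\xi)^m\varphi_\xi^{(j)}(0)\,\kappa(\xi)\,d\xi=(Q(\partial_x)u_1)(0).
\]
For $j=3,4$ the last equality is \eqref{moments}. For $j=0,1,2$ both of its sides vanish, by \eqref{ode} and \eqref{compat}. There is exactly one such $Q$ of each degree, so they form a basis of the polynomials. Consequently $v(\cdot,T)$ and $u_1$ have the same derivatives of all orders at $0$. Both are analytic on $[-1,0]$, the former because $v\in G^{1,5}([-1,0]\times[0,T])$. Hence they are equal.
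\end{proof}

\subsection{Reachable states}

\begin{proof}[Proof of Theorem \ref{thm:reach}]
Let $v$ be the trajectory of Proposition \ref{prop:backward}. Apply Proposition \ref{prop:cut} with $s=2$, $J=[0,T]$ and $[t_1,t_2]=[0,T/2]$. We obtain a trajectory $w\in\G^2([0,T])$ with $w(\cdot,0)=v(\cdot,0)$ and $w(\cdot,T)=0$. Then $u=v-w$ is a trajectory in $\G^5([0,T])=G^{1,5}([-1,0]\times[0,T])$, with $u(\cdot,0)=0$ and $u(\cdot,T)=u_1$. Its traces $h_1=u(-1,\cdot)$ and $h_2=u_x(-1,\cdot)$ belong to $G^5([0,T])$ and are the required controls.
\end{proof}

\begin{remark}
Let $\Pi$ be the closed pentagon whose vertices are the fifth roots of $-1$. It contains $[-1,0]$. The conclusion of Theorem \ref{thm:reach} holds for every $u_1$ that satisfies \eqref{compat} and extends holomorphically to a neighborhood of $\Pi$. Indeed, choose $r>1$ so that $r\Pi$ lies in that neighborhood, and replace each arc $L_\omega$ in Lemma \ref{lem:moments} by its chord. The five chords form the boundary of $r\Pi$, and on each of them $\re(\xi\zeta)=r\gamma|\xi|$ for $\xi$ in the corresponding ray. The rest of the proof is unchanged.
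\end{remark}

\end{document}
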